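\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{{\sf G}}
\newcommand{\Gc}{{\sf G}^{\sf c}}
\newcommand{\R}{{\sf R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\win}{\mathit{win}}
\newcommand{\rt}{\mathit{root}}
\renewcommand{\Pr}{\mathrm{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{Closing the Responsibility Gap up to a Small Risk\\ in Perfect-Information Games with Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Counterfactual and seeing-to-it responsibility leave no gap in extensive form games with two agents. With more agents, the gap is known to disappear at some higher order, but this order can grow without bound with the game. This paper bounds the order in terms of the number $n$ of agents by allowing prevention to fail with a total risk $\eps$. The games are finite, have perfect information and no chance nodes, and come with probabilities that describe how the agents usually act. At $\eps=0$, the definition gives the existing hierarchy of counterfactual gaps.

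This paper shows that, at order $O(n\log(1/\eps))$, at most one of any family of incompatible statements has a gap, however long the game is. Moreover, no statement of probability at most $1/2$ has a gap at such an order if an agent is also held responsible for any single move that raises its probability by a suitable threshold of size $\Theta(1/(n\log(1/\eps)))$. These bounds are for $0<\eps\le 1/8$. If $n\ge 3$, then both the order and the threshold are optimal up to constant factors. Ascribing responsibility to groups of size $k\le n/6$ divides the necessary order by $\Theta(k)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In 1980, a German manufacturer of leather sprays began to receive reports of customers who had developed serious breathing problems. In May 1981, its management met to discuss the reports and did not order a recall. More people were injured, and the directors were prosecuted. Under German law, an omission causes a harm if the omitted action would have prevented it with a probability bordering on certainty. This suggested a defence for each director: had he asked for a recall, the others might have outvoted him~\citep{bgh90}.

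If such a defence works for everybody, then there is a {\em responsibility gap}. \citet{shi24} studied this gap in extensive form games. An agent is {\em counterfactually} responsible for a harm if at some moment she had a strategy to prevent it. Shi proved that this form of responsibility, together with responsibility for {\em seeing to it}, leaves no gap in games with two agents. For more agents, Shi proposed to ask who is responsible for the gap, who is responsible for the gap that remains, and so on. Unless the harm occurs in every outcome, the gap of a sufficiently high order is empty.

The order, however, can be very high. Suppose that three directors decide in turn and that a product is kept off the market only if all of them agree. If the third director refuses, then she is counterfactually responsible. If the second refuses, then she is counterfactually responsible only at the second order: by agreeing, she could have ensured that the third would be responsible for any harm. If the first refuses, then the third order is needed. Now suppose that the decision has to be confirmed in the same way every month for ten years. A refusal at the very first move is then accounted for only at order 360, although there are still just three agents.

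This growth is due to the requirement that prevention be {\em certain}, which is more than the court asks for. In this paper, I allow prevention to fail with a small total risk $\eps$, measured against the usual behaviour of the agents. I consider finite games with $n$ agents, perfect information, and no chance nodes. Responsibility is ascribed to groups of $k$ agents, the main case being $k=1$. There are three results about the gap.

{\em First}, among any pairwise incompatible statements, at most one has a counterfactual gap of order $d\ge (22n/k)\ln(1/\eps)$. For instance, in a procedure that chooses one of several alternatives, all alternatives but at most one are free of such a gap. The length of the game plays no role.

{\em Second}, the exception is removed by another form of responsibility. I hold an agent responsible for {\em raising the risk} of a harm if one of her moves increases its probability by at least $\delta$. If the harm has probability at most $1-q$, where $q>0$, then the two forms leave no gap when
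$$
d=\left\lceil \frac{11n}{k}\ln\frac{2}{q\eps}\right\rceil \qquad\text{and}\qquad \delta\le\frac{q}{2d}.
$$
This is a counterpart of Shi's two-agent theorem for any number of agents.

{\em Third}, the bounds are tight. Suppose that $k=1$ and $n\ge 3$, or that $k\le n/6$. For harms of probability at most $1/2$, the risk that must be tolerated to close the gap in all games lies between $\frac14e^{-160z}$ and $4e^{-z/44}$, where
$$
z=\frac{k}{n}\cdot\min\left\{d,\frac1\delta\right\}.
$$
In particular, group size and order can be exchanged for each other: up to constant factors, only their product matters.

The paper is organised as follows. Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:terminology} fixes the terminology. In Section~\ref{sec:notions}, I define the two forms of responsibility. In Section~\ref{sec:determinacy}, I prove the main tool, an approximate version of Zermelo's determinacy theorem for $n$ agents. Section~\ref{sec:gap} contains the three results above. The proofs omitted from the main text are in the appendix.

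\section{Literature review and notion discussion}\label{sec:literature}

Counterfactual responsibility formalises the principle of alternative possibilities discussed by \citet{frankfurt69}. Its version for multi-step games appears in \citep{yazdanpanah19,baier21}. For binary decisions with perfect information, \citet{naumov25} proved that it leaves no gap only in ``elected dictatorships''. Two remedies have been considered. One is to hold {\em groups} responsible \citep{yazdanpanah19,baier21}. The other is {\em higher-order} responsibility. \citet{shi24} showed that the gap is empty at the order equal to the number of outcomes minus one, and that no fixed order works for all games. \citet{jiang26} showed that order $n$ is enough if each agent acts only once; the first version of my three-director example is essentially theirs. As the second version shows, their bound fails when agents act repeatedly. I am not aware of an earlier result on how the two remedies trade against each other.

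Probabilities have been used in several accounts of responsibility \citep{braham18,heitzig20,mu26}. In particular, the idea that an agent answers for the increase in the probability of a harm caused by her choice is due to \citet{vallentyne08} and is studied in extensive form games by \citet{heitzig20}. I use a threshold version of it. What I add is the size of the threshold that is needed to close the gap.

Mathematically, the closest work is on collective coin flipping \citep{benor85,lichtenstein89}. \citet{haitner20} proved that an adversary who gradually takes over $\sqrt n$ players, up to polylogarithmic factors, can almost force one of the two results of any full-information protocol. In my terms, this is the case where $k$ and $d$ are both about $\sqrt n$. It gives no bound for individual responsibility, because their adversary controls all these players at the same time. Higher-order responsibility corresponds instead to a {\em mobile} adversary \citep{ostrovsky91} who controls one player at a time and pays for each change. For such an adversary, I show that the right number is $n$ rather than $\sqrt n$.

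I borrow three ideas. From \citet{haitner20} comes the observation that large jumps in probability, which obstruct a push towards one result, can be used by single moves to push towards the other. The product form of Lemma~\ref{lm:product} is modelled on the inequalities of \citet{maurey91} and \citet{talagrand95}. The election used in the lower bound is that of \citet{alon93}.

\section{Extensive form games terminology}\label{sec:terminology}

I fix a set of $n$ agents and an integer $k$ such that $1\le k\le n$. By a {\em group} I mean a set of exactly $k$ agents. A reader interested in individual responsibility may assume that $k=1$.

\begin{definition}\label{df:game}
A game is a finite rooted tree such that
\begin{enumerate}
\item every non-leaf node is labelled with an agent;
\item every non-root node $c$ has a probability $\pi(c)>0$, and the probabilities of the children of each non-leaf node add up to $1$.
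\end{enumerate}
\end{definition}

The probabilities describe the {\em usual behaviour} of the agent who moves at the parent node. Leaves are called {\em outcomes} and form the set $\Omega$. I identify a statement with the set $X\subseteq\Omega$ of outcomes in which it is true, and I write $\overline X$ for $\Omega\setminus X$. As in \citep{shi24}, the notation $u\preceq v$ means that $u$ belongs to the subtree rooted at $v$.

\begin{definition}\label{df:plan}
A plan is a partial function $\sigma$ that maps some non-leaf nodes to one of their children. The plan overrides the nodes at which it is defined.
\end{definition}

Under plan $\sigma$, the play moves from an overridden node $u$ to $\sigma(u)$, and from any other node according to $\pi$. By $\Pr^\sigma_v$ and $\E^\sigma_v$, I denote probability and expectation for the play that starts at node $v$. I omit $\sigma$ if it overrides nothing and omit $v$ if it is the root.

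\begin{definition}\label{df:relay}
A relay from node $v$ is a pair $(\sigma,\Gamma)$ such that
\begin{enumerate}
\item $\Gamma$ assigns to each node $u\preceq v$ a group $\Gamma(u)$, which is said to be in charge at $u$;
\item $\sigma$ is a plan that overrides a node $u$ only if $u\preceq v$ and the label of $u$ belongs to $\Gamma(u)$.
\end{enumerate}
A handover occurs at a node $u\preceq v$ other than $v$ if $\Gamma(u)\ne\Gamma(\mathit{parent}(u))$. The relay has length at most $d$ if each path from $v$ contains at most $d-1$ handovers.
\end{definition}

Informally, one group at a time makes an effort while everybody else acts as usual. The moment of a handover and the choice of the next group may depend on the play so far. In the example from the introduction, the three directors form a relay of length three in which each of them agrees in turn.

For any integer $d\ge 1$, let $\risk_d(v,X)$ be the minimum of $\Pr^\sigma_v(X)$ over all relays $(\sigma,\Gamma)$ from $v$ of length at most $d$.

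\section{Responsibility up to a risk}\label{sec:notions}

\subsection{Higher-order responsibility}

Let us first recall the existing hierarchy. By $\win_K(X)$, I denote the set of nodes from which group $K$ has a strategy that ends the game in $X$ whatever the other agents do. The counterfactual gaps are defined by $\Gc_0(X):=X$ and
\begin{equation}\label{eq:Gc}
\Gc_{i+1}(X):=\bigl\{w\in\Gc_i(X)\;\big|\; v\notin \win_K\bigl(\overline{\Gc_i(X)}\bigr)\text{ for all groups $K$ and nodes $v\succeq w$}\bigr\}.
\end{equation}
For $k=1$, these are the truth sets of the counterfactual gap formulae in \citep{shi24}. The next definition adds a tolerance for risk.

\begin{definition}\label{df:gap}
For any $X\subseteq\Omega$, any integer $d\ge 1$, and any $\eps\ge 0$, the gap of order $d$ up to risk $\eps$ is
$$
\G^\eps_d(X):=\{w\in X\mid \risk_d(v,X)>\eps\text{ for each node }v\succeq w\}.
$$
\end{definition}

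In other words, an outcome is in the gap if $X$ happened and at no moment could a relay of length $d$ have reduced the probability of $X$ to $\eps$. The definition is justified by the following lemma, which I prove in Appendix~\ref{app:zero}.

\begin{lemma}\label{lm:zero}
$\G^0_d(X)=\Gc_d(X)$ for any game, any $X\subseteq\Omega$, and any integer $d\ge1$.
\end{lemma}

Thus, the order of responsibility is the length of a relay. The last group of the relay answers for the harm, and each earlier group answers for putting the next one in a position to act.

Note that $\eps$ is the risk of the whole relay. It is not granted again at each order, so it does not accumulate as $d$ grows. Note also that an outcome in $X$ is outside the gap if its path has a node $v$ such that $\Pr_v(X)\le\eps$. I regard such outcomes as accidents. By conditioning on the first such node, their total probability is at most $\eps$. Finally, the set $\G^\eps_d(X)$ can only shrink when $d$ or $\eps$ increases or when $X$ shrinks.

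\subsection{Responsibility for raising the risk}

An agent who sees to a harm makes the move that renders it certain and, in Shi's definition, has been able to guarantee the harm all along. In a long game with many agents, often nobody has this ability. Property~\ref{pp:stit} below shows that, as a result, seeing-to-it does not close the gap at any bounded order even if a large risk is tolerated. I use a different form of responsibility for an action.

\begin{definition}\label{df:raising}
Let $X\subseteq\Omega$ and $\delta>0$. The move from node $u$ to its child $c$ is $\delta$-raising for $X$ if $\Pr_c(X)\ge\Pr_u(X)+\delta$. By $\R_\delta(X)$, I denote the set of outcomes in $X$ whose paths contain no such move.
\end{definition}

In an outcome in $X$, an agent is {\em responsible for raising the risk} if she has made a $\delta$-raising move. Hence, $\R_\delta(X)$ is the gap of this form of responsibility. The {\em combined gap} is the set $\G^\eps_d(\R_\delta(X))$. It consists of the outcomes in which $X$ happened, nobody raised its risk, and nobody is counterfactually responsible for this situation at any order up to $d$.

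\section{Determinacy for any number of agents}\label{sec:determinacy}

The two-agent theorem in \citep{shi24} rests on determinacy \citep{zermelo13}: if one agent cannot prevent $X$, then the other can guarantee $X$. In this section, I show that if no short relay can make $X$ unlikely, then a few single moves can make $X$ very likely.

The idea is to replace the bound on the length of a relay with a price for each handover. Let
\begin{equation}\label{eq:constants}
p:=\frac{2en}{k}\qquad\text{and}\qquad\kappa:=e^{1/(2p)}.
\end{equation}
Then, $p>2$ and $\kappa\ge e^{k/(11n)}$. Fix a function $f:\Omega\to(0,\infty)$, which I think of as the cost of an outcome. For a relay from a node $u$, let $H(w)$ be the number of handovers on the path from $u$ to outcome $w$. For any group $K$, define
$$
F_K(u):=\min_{(\sigma,\Gamma)}\;\kappa^{[\Gamma(u)\ne K]}\cdot\E^\sigma_u\bigl[\kappa^Hf\bigr],
$$
where the minimum is over all relays from $u$, and $[\Gamma(u)\ne K]$ is $1$ if $\Gamma(u)\ne K$ and $0$ otherwise. This is the least expected cost if $K$ was in charge just before $u$ and each change of the group multiplies the cost by $\kappa$.

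\begin{lemma}\label{lm:F}
For any groups $K$ and $K'$, any outcome $w$, and any non-leaf node $u$,
\begin{enumerate}
\item $F_K(w)=f(w)$;
\item $F_{K'}(u)\le\kappa F_K(u)$;
\item $F_K(u)\le\sum_c\pi(c)F_K(c)$, where $c$ ranges over the children of $u$;
\item if the label of $u$ belongs to $K$, then $F_K(u)\le F_K(c)$ for each child $c$ of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, the minimum is attained by $\Gamma(w)=K$. Item~2 holds because replacing $K$ with $K'$ changes the cost of each relay by a factor of at most $\kappa$. For item~3, put $K$ in charge at $u$, do not override $u$, and continue from each child $c$ with a relay that attains $F_K(c)$. For item~4, do the same but let $\sigma(u)=c$.
\end{proof}

I combine the costs of all groups into one number, their power mean:
$$
\Psi(u):=\Bigl(\frac1N\sum_KF_K(u)^p\Bigr)^{1/p},\qquad\text{where }N=\binom nk.
$$
The next lemma is the key step. Only the fraction $k/n$ of the groups contain the agent who is about to move. The exponent $p$ is large enough for this fraction to make $1/\Psi$ concave in the contribution of all other groups.

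\begin{lemma}\label{lm:local}
For any non-leaf node $u$, if $\Psi(c)<\kappa\Psi(u)$ for each child $c$ of $u$, then
$$
\sum_c\frac{\pi(c)}{\Psi(c)}\le\frac1{\Psi(u)}.
$$
\end{lemma}
\begin{proof}
Let $a$ be the label of $u$. For any node $x$, define
$$
A(x):=\Bigl(\frac1N\sum_{K\not\ni a}F_K(x)^p\Bigr)^{1/p}\qquad\text{and}\qquad B(x):=\Bigl(\frac1N\sum_{K\ni a}F_K(x)^p\Bigr)^{1/p}.
$$
Then, $\Psi(x)^p=A(x)^p+B(x)^p$. Let $b:=B(u)>0$. By item~4 of Lemma~\ref{lm:F}, for each child $c$,
\begin{equation}\label{eq:B}
\Psi(c)^p\ge A(c)^p+b^p.
\end{equation}
By item~3 of Lemma~\ref{lm:F} and Minkowski's inequality,
\begin{equation}\label{eq:A}
A(u)\le\sum_c\pi(c)A(c).
\end{equation}
By item~2 of Lemma~\ref{lm:F}, $\Psi(u)\le\kappa F_K(u)$ for each group $K$. Since $kN/n$ groups contain $a$, it follows that $\Psi(u)^p\le\kappa^p(n/k)b^p$. Hence, by statement~\eqref{eq:B}, the assumption of the lemma, and statement~\eqref{eq:constants}, for each child $c$,
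\begin{equation}\label{eq:range}
A(c)^p+b^p<\kappa^{2p}\,\frac nk\,b^p=\frac p2\,b^p.
\end{equation}

Consider the decreasing function $g(t):=(t^p+b^p)^{-1/p}$ for $t\ge0$. Its second derivative is
$$
g''(t)=t^{p-2}\,(t^p+b^p)^{-2-1/p}\,\bigl(2t^p-(p-1)b^p\bigr).
$$
Thus, $g$ is concave on the interval where $2t^p\le(p-1)b^p$. By statement~\eqref{eq:range}, this interval contains $A(c)$ for each child $c$. Therefore, by statement~\eqref{eq:B}, Jensen's inequality, and statement~\eqref{eq:A},
\[
\sum_c\frac{\pi(c)}{\Psi(c)}\le\sum_c\pi(c)\,g(A(c))\le g\Bigl(\sum_c\pi(c)A(c)\Bigr)\le g(A(u))=\frac1{\Psi(u)}.\qedhere
\]
\end{proof}

For a plan $\tau$, let $M(w)$ be the number of nodes overridden by $\tau$ on the path from the starting node to outcome $w$.

\begin{lemma}\label{lm:product}
For any function $f:\Omega\to(0,\infty)$ and any node $v$, there are a relay $(\sigma,\Gamma)$ from $v$ and a plan $\tau$ such that
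$$
\E^\sigma_v\bigl[\kappa^Hf\bigr]\cdot\E^\tau_v\bigl[\kappa^M/f\bigr]\le1.
$$
\end{lemma}
\begin{proof}
There is a group $K$ such that $F_K(v)\le\Psi(v)$. A relay that attains $F_K(v)$ satisfies $\E^\sigma_v[\kappa^Hf]\le\Psi(v)$.

Let $\tau$ override exactly those nodes $u\preceq v$ that have a child $c$ such that $\Psi(c)\ge\kappa\Psi(u)$, and let $\tau(u)$ be such a child. It suffices to show that $\E^\tau_u[\kappa^M/f]\le1/\Psi(u)$ for each node $u\preceq v$. I prove this by backward induction. If $u$ is an outcome, then the two sides are equal by item~1 of Lemma~\ref{lm:F}. If $u$ is overridden, then, by the induction hypothesis, the left-hand side is at most $\kappa/\Psi(\tau(u))\le1/\Psi(u)$. Otherwise, it is at most $\sum_c\pi(c)/\Psi(c)$, and Lemma~\ref{lm:local} applies.
\end{proof}

\begin{theorem}[determinacy]\label{th:determinacy}
For any game, any node $v$, any $X\subseteq\Omega$, and any integer $d\ge1$, there are a relay $(\sigma,\Gamma)$ from $v$ of length at most $d$ and a plan $\tau$ that overrides at most $d-1$ nodes on each path from $v$ such that
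$$
\Pr^\sigma_v(X)\cdot\Pr^\tau_v(\overline X)\le\exp\Bigl(-\frac{kd}{11n}\Bigr).
$$
\end{theorem}
\begin{proof}
Let $f$ be equal to $\kappa^d$ on $X$ and to $1$ on $\overline X$. Take a relay $(\sigma_0,\Gamma_0)$ and a plan $\tau_0$ given by Lemma~\ref{lm:product}. Below, $H$ and $M$ refer to them.

Wherever the $d^{\text{th}}$ handover of a path occurs, cancel it, keep the previous group in charge in the whole subtree, and override nothing there. The resulting relay $(\sigma,\Gamma)$ has length at most $d$. Each outcome with $H<d$ has the same probability under $\sigma$ and $\sigma_0$. Hence,
$$
\Pr^\sigma_v(X)\le\Pr^{\sigma_0}_v(X\text{ or }H\ge d)\le\kappa^{-d}\,\E^{\sigma_0}_v\bigl[\kappa^Hf\bigr],
$$
because $\kappa^Hf\ge\kappa^d$ on the event in the middle. Similarly, let $\tau$ keep only the first $d-1$ nodes overridden by $\tau_0$ on each path. Then,
$$
\Pr^\tau_v(\overline X)\le\Pr^{\tau_0}_v(\overline X\text{ or }M\ge d)\le\E^{\tau_0}_v\bigl[\kappa^M/f\bigr],
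$$
because $\kappa^M/f\ge1$ on the event in the middle. Therefore, the product is at most $\kappa^{-d}\le e^{-kd/(11n)}$.
\end{proof}

\section{Responsibility gap}\label{sec:gap}

\subsection{With counterfactual responsibility only}

\begin{theorem}[at most one gap]\label{th:one}
Let $0<\eps<1$ and let $d\ge(22n/k)\ln(1/\eps)$ be an integer. For any game and any pairwise disjoint sets $X_1,\dots,X_m\subseteq\Omega$, at most one of the sets $\G^\eps_d(X_1),\dots,\G^\eps_d(X_m)$ is nonempty.
\end{theorem}
\begin{proof}
Suppose that $\G^\eps_d(X_i)\ne\varnothing$. Then, $\risk_d(\rt,X_i)>\eps$ by Definition~\ref{df:gap}. Note that $e^{-kd/(11n)}\le\eps^2$. Hence, by Theorem~\ref{th:determinacy}, there is a plan $\tau$ that overrides at most $d-1$ nodes on each path and satisfies $\Pr^\tau(\overline{X_i})<\eps$. Start with any group and change it only at the overridden nodes, each time to a group that contains the label of the node. This turns $\tau$ into a relay of length at most $d$. If $j\ne i$, then $X_j\subseteq\overline{X_i}$, and thus $\risk_d(\rt,X_j)<\eps$. Therefore, $\G^\eps_d(X_j)=\varnothing$.
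\end{proof}

\subsection{With both forms of responsibility}

The two sides of Theorem~\ref{th:determinacy} are not symmetric. A group in a relay may override any number of moves, but plan $\tau$ overrides fewer than $d$ moves in total. So few moves can make a harm almost certain only if some of them raise its risk noticeably. This leads to the main result of the paper.

\begin{theorem}[no gap]\label{th:nogap}
Consider any game, any $q>0$, and any $X\subseteq\Omega$ such that $\Pr(X)\le1-q$. If $d\ge1$ is an integer, $\delta>0$, and
$$
(d-1)\,\delta\le\frac q2\qquad\text{and}\qquad\eps\ge\frac2q\exp\Bigl(-\frac{kd}{11n}\Bigr),
$$
then $\G^\eps_d(\R_\delta(X))=\varnothing$. Moreover, there is a relay $(\sigma,\Gamma)$ from the root, of length at most $d$, that prescribes no $\delta$-raising move for $X$ and satisfies $\Pr^\sigma(\R_\delta(X))\le\eps$.
\end{theorem}
\begin{proof}
By Definition~\ref{df:gap}, it suffices to prove the second claim. Let $Y:=\R_\delta(X)$. Delete from the game each $\delta$-raising move together with the subtree below it. Since $\Pr_u(X)$ is the average of $\Pr_c(X)$ over the children $c$ of $u$, each remaining non-leaf node keeps at least one child. Rescale the probabilities of the remaining children so that they add up to $1$. I call the result the {\em pruned game} and denote its probabilities by $\hat\pi$ and $\hat\Pr$. Its outcomes are outcomes of the original game, and those that belong to $X$ form exactly the set $Y$. Only children with a value above the average were deleted. Hence, for each non-leaf node $u$ of the pruned game,
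\begin{equation}\label{eq:super}
\sum_c\hat\pi(c)\,\Pr_c(X)\le\Pr_u(X).
\end{equation}

I claim that if a plan $\tau$ in the pruned game overrides at most $j$ nodes on each path from node $u$, then
\begin{equation}\label{eq:few}
\hat\Pr^\tau_u(Y)\le\Pr_u(X)+j\delta.
\end{equation}
The proof is by backward induction on $u$. For an outcome, statement~\eqref{eq:few} holds because $Y\subseteq X$. For a non-leaf node that is not overridden, it follows from the induction hypothesis and statement~\eqref{eq:super}. If $\tau(u)=c$, then $\hat\Pr^\tau_u(Y)\le\Pr_c(X)+(j-1)\delta$ by the induction hypothesis, and $\Pr_c(X)<\Pr_u(X)+\delta$ because the move was not deleted.

Apply Theorem~\ref{th:determinacy} to the set $Y$ at the root of the pruned game. By statement~\eqref{eq:few}, the resulting plan $\tau$ avoids $Y$ with probability at least $q-(d-1)\delta\ge q/2$. Thus, the resulting relay $(\sigma,\Gamma)$ satisfies
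$$
\hat\Pr^\sigma(Y)\le\frac2q\exp\Bigl(-\frac{kd}{11n}\Bigr)\le\eps.
$$
Extend this relay to the original game by making no handovers and overriding nothing in the deleted subtrees. It prescribes no $\delta$-raising move. Since $\pi(c)\le\hat\pi(c)$ for each remaining non-root node $c$, it follows that $\Pr^\sigma(Y)\le\hat\Pr^\sigma(Y)\le\eps$.
\end{proof}

The second claim of the theorem shows that the relay does not close the gap by asking somebody to raise the risk. In fact, by the proof, it reduces the probability of the harm itself to $\eps$ if the agents follow their usual behaviour conditioned on making no $\delta$-raising move.

The relay can be announced in advance as a list of duties, and it then points to an individual. An outcome whose path agrees with $\sigma$ is at least as probable under $\sigma$ as under the usual behaviour. Hence, outside a set of outcomes whose usual probability is at most $\eps$, whenever the harm occurs, some agent has made a $\delta$-raising move or some agent in charge has failed to make her prescribed move.

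\subsection{Optimality}

The next theorem shows that the order and the threshold are needed separately. A lower threshold cannot make up for a low order, and a higher order cannot make up for a high threshold. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[lower bounds]\label{th:lower}
Suppose that $k=1$ and $n\ge3$, or that $k\le n/6$. For any integer $d\ge1$ and any $\delta\in(0,1]$,
\begin{enumerate}
\item there are a game and a set $X$ such that $\Pr(X)=1/2$ and both $\G^\eps_d(\R_\delta(X))$ and $\G^\eps_d(\R_\delta(\overline X))$ are nonempty for $\eps=\frac14\exp(-160\,kd/n)$;
\item there are a game and a set $X$ such that $\Pr(X)=1/2$ and $\G^\eps_d(\R_\delta(X))$ is nonempty for $\eps=\frac14\exp(-34\,k/(n\delta))$.
\end{enumerate}
\end{theorem}

In item~1, the larger sets $\G^\eps_d(X)$ and $\G^\eps_d(\overline X)$ are nonempty as well. Thus, for these values of $n$ and $k$ and for $\eps\le1/8$, the order in Theorem~\ref{th:one} is optimal up to a constant factor. For the combined gap, the bounds can be summarised as follows.

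\begin{corollary}\label{cr:law}
Let $n$, $k$, $d$, and $\delta$ be as in Theorem~\ref{th:lower}. Let $\eps^*$ be the infimum of all $\eps$ such that $\G^\eps_d(\R_\delta(X))=\varnothing$ for each game and each set $X$ with $\Pr(X)\le1/2$. Then,
$$
\tfrac14\,e^{-160z}\le\eps^*\le4\,e^{-z/44},\qquad\text{where }z=\frac kn\cdot\min\Bigl\{d,\frac1\delta\Bigr\}.
$$
\end{corollary}
\begin{proof}
The lower bound follows from item~1 of Theorem~\ref{th:lower} if $d\le1/\delta$ and from item~2 otherwise. For the upper bound, apply Theorem~\ref{th:nogap} with $q=1/2$ and the order $d':=\min\{d,\lfloor1/(4\delta)\rfloor+1\}$. Note that $d'\le d$, $(d'-1)\delta\le1/4$, and $d'\ge\min\{d,1/\delta\}/4$.
\end{proof}

Finally, responsibility for seeing to it cannot take the place of responsibility for raising the risk in Theorem~\ref{th:nogap}. It requires an agent who can guarantee the statement from the root \citep{shi24}, and there might be no such agent. I prove the next property in Appendix~\ref{app:stit}.

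\begin{property}\label{pp:stit}
Let $n=3$ and $k=1$. For each integer $d\ge1$, there are a game and a set $X$ such that $\Pr(X)\le1-4^{-12}$, no agent can guarantee $X$ from the root, and $\G^{1/2}_d(X)\ne\varnothing$.
\end{property}

\section{Conclusion}

If prevention has to be certain, then the order at which the responsibility gap closes depends on the size of the game. I have shown that, once a small risk is tolerated and raising the risk counts as a form of responsibility, the size of the game becomes irrelevant. For a fixed risk and a harm whose probability is bounded away from one, the order is linear in the number of agents. Within the range of Theorem~\ref{th:lower}, Corollary~\ref{cr:law} determines up to constant factors how this order depends on the risk and on the size of the responsible groups.

The results assume that the usual behaviour is given, that the agents who are not in charge keep to it, and that every move is observed and made by an agent. I have not tried to optimise the constants. It would be interesting to know what remains true when only some of the moves are hidden or left to chance.

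As for the leather spray case, the defence did not succeed. In July 1990, the Federal Court of Justice held that each director had a duty to do what he could to bring about a recall, and that he was not excused by the possibility of being outvoted~\citep{bgh90}.

\appendix

\begin{center}
\bf\Large Technical Appendix
\end{center}

\section{Proof of Lemma~\ref{lm:zero}}\label{app:zero}

\noindent\textbf{Lemma~\ref{lm:zero}.} \textit{$\G^0_d(X)=\Gc_d(X)$ for any game, any $X\subseteq\Omega$, and any integer $d\ge1$.}

\begin{proof}
Let $Z_i:=\overline{\Gc_i(X)}$. I call a node $v$ {\em $d$-safe} if $\risk_d(v,X)=0$. By item~2 of Definition~\ref{df:game}, this means that, for some relay $(\sigma,\Gamma)$ from $v$ of length at most $d$, each path from $v$ that agrees with $\sigma$ ends outside $X$. Each outcome outside $X$ is itself $d$-safe. Hence, it suffices to show that an outcome $w$ belongs to $Z_d$ if and only if some node $v\succeq w$ is $d$-safe.

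Since $Z_i\subseteq\win_K(Z_i)$, statement~\eqref{eq:Gc} implies that
\begin{equation}\label{eq:Z}
w\in Z_{i+1}\quad\text{iff}\quad v\in\win_K(Z_i)\text{ for some group $K$ and some node $v\succeq w$}.
\end{equation}
I use induction on $d$. A node is $1$-safe if and only if it belongs to $\win_K(Z_0)$ for some group $K$. Thus, the case $d=1$ follows from statement~\eqref{eq:Z}.

Suppose that node $v\succeq w$ is $(d+1)$-safe due to a relay $(\sigma,\Gamma)$. Let group $\Gamma(v)$ follow $\sigma$ before the first handover and make all its other moves arbitrarily. Each resulting play either has no handover and ends outside $X$, or reaches a first handover. The node of this handover is $d$-safe. In both cases, the outcome is in $Z_d$ by the induction hypothesis. Hence, $v\in\win_{\Gamma(v)}(Z_d)$, and $w\in Z_{d+1}$ by statement~\eqref{eq:Z}.

Conversely, suppose that $w\in Z_{d+1}$. By statement~\eqref{eq:Z}, some group $K$ has a strategy that guarantees $Z_d$ from a node $v\succeq w$. If some node $v'\succeq v$ is $d$-safe, then it is also $(d+1)$-safe, as required. Otherwise, by the induction hypothesis, each play from $v$ that follows the strategy passes through a $d$-safe node below $v$. Put $K$ in charge with this strategy, and at the first $d$-safe node of each path switch to a relay that makes this node $d$-safe. This shows that $v$ is $(d+1)$-safe.
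\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this section, I assume that $k=1$ and $n\ge3$, or that $k\le n/6$. Let
$$
\gamma:=\min\Bigl\{\frac12,\frac{3k}n\Bigr\}\qquad\text{and}\qquad\theta:=\frac{(1-\gamma)^2}2.
$$

\subsection{Auxiliary lemmas}

The first lemma reduces the existence of a gap to a statement about the root.

\begin{lemma}\label{lm:root}
If $\risk_{d+1}(\rt,Y)>\eps$, then $\G^\eps_d(Y)\ne\varnothing$.
\end{lemma}
\begin{proof}
Suppose that $\G^\eps_d(Y)=\varnothing$. Then, the path to each outcome has a node $v$ such that $\risk_d(v,Y)\le\eps$; for an outcome outside $Y$, take the outcome itself. Put any group in charge and override nothing before the first such node $v$. At $v$, switch to a relay that attains $\risk_d(v,Y)$. The whole relay has length at most $d+1$, and under it $Y$ has probability at most $\eps$.
\end{proof}

The next lemma is a version of the result of \citet{alon93}. I include a proof, which uses their random tree, to obtain explicit constants.

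\begin{lemma}\label{lm:election}
There is a game, called the election, in which each outcome names an agent as the leader and the following holds. For each group $K$ and each plan that overrides only nodes labelled with members of $K$, the leader belongs to $K$ with probability at most $\gamma$.
\end{lemma}
\begin{proof}
If $k=1$ and $n\ge3$, let one agent choose the leader uniformly among the others. This is enough because $1/(n-1)\le\gamma$.

Suppose that $\alpha:=k/n\le1/6$, so that $\gamma=3\alpha$. Take the complete binary tree of height $h$ with all probabilities equal to $1/2$. Label all its nodes with independent uniformly random agents, the label of a leaf being the leader. For a fixed group $K$, let $V_h$ be the greatest probability with which a plan of $K$ elects a member of $K$. This is a random variable that depends on the labelling. Let $\mu_h$ be its mean and $s_h$ its standard deviation. Then, $\mu_0=\alpha$ and $s_0^2=\alpha(1-\alpha)\le5/36$.

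Let $V$ and $V'$ be the values of the two subtrees of a tree of height $h+1$. They are independent copies of $V_h$. Independently of them, $V_{h+1}$ is $\max\{V,V'\}$ with probability $\alpha$ and $(V+V')/2$ otherwise. Hence,
\begin{align*}
\mu_{h+1}-\mu_h&=\frac\alpha2\,\E|V-V'|\le\frac{\alpha s_h}{\sqrt2},\\
s_{h+1}^2&\le\E\bigl[(V_{h+1}-\mu_h)^2\bigr]\le2\alpha s_h^2+\frac{1-\alpha}2\,s_h^2\le\frac34\,s_h^2.
\end{align*}
Thus, $s_h$ tends to $0$ and, for each $h$,
$$
\mu_h\le\alpha+\frac\alpha{\sqrt2}\cdot\frac{\sqrt5/6}{1-\sqrt3/2}\le2.97\,\alpha.
$$
By Chebyshev's inequality, the probability that $V_h>3\alpha$ tends to $0$. For large $h$, it is less than $1/\binom nk$. Therefore, some labelling works for all groups at once.
\end{proof}

\begin{lemma}\label{lm:ruin}
For any positive integers $x$ and $y$ such that $x<3y$, there is an integer $T$ with the following property. Let $\xi_1,\dots,\xi_T$ be random variables with values $\pm1$ such that each $\xi_j$ equals $1$ with conditional probability at least $\theta$ given the earlier ones. Then, with probability greater than $\frac14\exp(-17kx/n)$, their partial sums reach $x$ without having reached $-y$.
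\end{lemma}
\begin{proof}
The event in question is preserved when a step $-1$ is changed to $1$. Thus, by coupling, I can assume that the steps are independent and equal $1$ with probability exactly $\theta$. Let $\rho:=(1-\theta)/\theta>1$. By the gambler's ruin formula, as $T$ grows, the probability of the event tends to
$$
\frac{\rho^y-1}{\rho^{x+y}-1}=\rho^{-x}\,\frac{1-\rho^{-y}}{1-\rho^{-x-y}}\ge\rho^{-x}\,\frac y{x+y}>\frac{\rho^{-x}}4.
$$
The first inequality holds because $1-\rho^{-t}$ is a concave function of $t$ that vanishes at $0$. Finally, $1-\gamma\ge4^{-\gamma}$ because $\gamma\le1/2$. Hence,
$
\rho=2(1-\gamma)^{-2}-1\le(1-\gamma)^{-4}\le4^{4\gamma}\le e^{17k/n}.
$
\end{proof}

Both games below have the following form, with parameters $L$ and $T$. There is a {\em score} $s$, initially $0$, that changes during at most $T$ {\em stages}. As soon as $|s|=L$, the game {\em stops}, with an outcome in $X$ if $s=L$ and in $\overline X$ if $s=-L$. If the game has not stopped after $T$ stages, then a fixed agent makes a {\em final move}. She chooses an outcome in $X$ with probability $(L+s)/(2L)$ and an outcome in $\overline X$ otherwise.

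\subsection{Lower bound on the order}

\begin{proof}[Proof of item~1 of Theorem~\ref{th:lower}]
Let $L:=7d$, and let $T$ be given by Lemma~\ref{lm:ruin} for $x=9d$ and $y=4d$. Choose a positive integer $m$ such that $1/(2Lm)<\delta$. Each stage begins with the election of Lemma~\ref{lm:election}. Then, the leader makes a series of moves, each of which changes the score by $1/m$ or $-1/m$ with equal probabilities. The stage ends when the score has changed by $1$ or $-1$ in total, or when she has made $t$ moves. I choose $t$ so large that such a walk, if it is neither overridden nor interrupted, ends with the total change $1$ with probability at least $(1-\gamma)/2$.

By backward induction, $\Pr_u(X)=(L+s)/(2L)$ at each node $u$ with score $s$, except at the outcomes of the final move. Hence, $\Pr(X)=1/2$, and only the final move can be $\delta$-raising. In particular, all outcomes in which the game stops at $L$ belong to $\R_\delta(X)$.

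Consider any relay $(\sigma,\Gamma)$ from the root of length at most $d+1$. Let $\xi_j:=1$ if at least one of the following holds, and $\xi_j:=-1$ otherwise:
\begin{enumerate}
\item the game stops before or during stage $j$;
\item stage $j$ increases the score by $1$;
\item a handover occurs at a node reached by a move of stage $j$.
\end{enumerate}
Suppose that stage $j$ starts at node $u$, and let $K:=\Gamma(u)$. Let plan $\sigma'$ agree with $\sigma$ before the first handover below $u$ and override nothing from that handover on. Then, $\sigma'$ overrides below $u$ only nodes labelled with members of $K$. By Lemma~\ref{lm:election}, under $\sigma'$ the leader is outside $K$ with probability at least $1-\gamma$. In this case, her moves are not overridden. Thus, under $\sigma'$, item~1 or item~2 holds with probability at least $\theta$. The paths through the stage on which item~3 fails have the same probabilities under $\sigma$ and $\sigma'$. Hence, under $\sigma$, the conditional probability that $\xi_j=-1$ is at most $1-\theta$.

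By Lemma~\ref{lm:ruin}, with probability greater than $\frac14\exp(-153kd/n)$, the sums $S_j:=\xi_1+\dots+\xi_j$ reach $9d$ at some step $J\le T$ and stay above $-4d$ until then. I show that, in this case, the game stops at $L$. Within a stage, the score never drops more than $1$ below its initial value, and item~3 holds for at most $d$ stages. Thus, if the game has not stopped by the end of stage $j$, then the score at that moment is at least $S_j-2d$. It follows that the score is at least $-6d>-L$ throughout the first $J$ stages. It also follows that the game stops by the end of stage $J$, because $S_J-2d=L$.

Hence, $\risk_{d+1}(\rt,\R_\delta(X))>\frac14\exp(-160kd/n)$. The same is true for $\overline X$ by symmetry. Therefore, both gaps are nonempty by Lemma~\ref{lm:root}.
\end{proof}

\subsection{Upper bound on the threshold}

\begin{proof}[Proof of item~2 of Theorem~\ref{th:lower}]
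Let $L:=\lceil1/\delta\rceil\le2/\delta$, and let $T$ be given by Lemma~\ref{lm:ruin} for $x=y=L$. Each stage has $r:=2dn$ rounds, in each of which the $n$ agents move in turn. At her move, an agent {\em leaks} with probability $\eta$ and passes otherwise, where $(1-\eta)^{nr}=1/2$. The first leak ends the stage and adds $1$ to the score. If nobody leaks, then the stage subtracts $1$.

By backward induction, $\Pr_u(X)=(L+s)/(2L)$ at the first node $u$ of a stage that starts with score $s$. In particular, $\Pr(X)=1/2$. At each node where a move of this stage is made, the probability of $X$ is greater than $(L+s-1)/(2L)$. After the move, it is at most $(L+s+1)/(2L)$. Since $1/L\le\delta$, the move is not $\delta$-raising. Hence, all outcomes in which the game stops at $L$ belong to $\R_\delta(X)$.

Consider any relay from the root of length at most $d+1$ and any node at which a stage starts. On the unique path through this stage that has no leak, at most $d$ rounds contain a handover. In each other round, at most $k$ moves are overridden. Thus, at most $kr+dn\le3kr/2$ moves on the path are overridden. Note that $3k/(2n)\le\gamma$ because $k\le n/3$. Hence, the conditional probability of the path is at most
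$$
(1-\eta)^{nr-3kr/2}=2^{3k/(2n)-1}\le2^{\gamma-1}\le\frac{1+\gamma}2\le1-\theta.
$$
Let $\xi_j$ be the change of the score in stage $j$, or $1$ if the game stopped earlier. By Lemma~\ref{lm:ruin}, the game stops at $L$ with probability greater than $\frac14\exp(-17kL/n)\ge\frac14\exp(-34k/(n\delta))$. Therefore, the gap is nonempty by Lemma~\ref{lm:root}.
\end{proof}

\section{Proof of Property~\ref{pp:stit}}\label{app:stit}

\begin{proof}
Let $r:=d+1$. The three agents move in turn for $4r$ rounds. At each move, the agent leaks with probability $1/r$ and passes otherwise. Let $X$ be the set of outcomes in which at least two different agents have leaked. No agent can guarantee $X$ from the root, because the other two might always pass. Also, $\Pr(\overline X)\ge(1-1/r)^{12r}\ge4^{-12}$.

Consider any relay $(\sigma,\Gamma)$ from the root of length at most $d+1$. I call a move {\em free} if it is not overridden and is made by an agent who has not leaked before. Each play has at least $3r$ rounds without a handover. If the play ends outside $X$, then each of these rounds has a free move, because only one agent is in charge and at most one agent ever leaks. Moreover, at most one free move of such a play is a leak. Whether a move is free is determined before it is made, and a free move is a leak with probability $1/r$ regardless of the past. Hence,
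$$
\Pr^\sigma(\overline X)\le\Bigl(1-\frac1r\Bigr)^{3r}+3\Bigl(1-\frac1r\Bigr)^{3r-1}\le7e^{-3}<\frac12.
$$
Therefore, $\G^{1/2}_d(X)\ne\varnothing$ by Lemma~\ref{lm:root}.
\end{proof}

\end{document}
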